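# Dimension-Free Strong Limit Theorems for Bayesian Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. data, let $F_n$ be the logarithm of the ratio of the true likelihood to the marginal likelihood of a model, and let $R_n=EF_n$. We prove almost sure limit theorems for $F_n$ with no condition on dimension, smoothness or entropy. If $R_n\to\infty$ and the predictive densities obey a lower-tail bound, then $F_n/R_n\to1$ almost surely outside a deterministic set of sample sizes with $\sum 1/n<\infty$. No exceptional set is needed when $R_n$ grows regularly. If the likelihood ratios are bounded above and below, $R_n\to\infty$ and $R_{2n}-R_n=o(\log R_n)$, then the limit points of $(F_n-R_n)/\log R_n$ fill exactly $[-1,0]$. For every dominated model and every prior, an expansion $F_n=\lambda\log n+O_p(\log\log n)$ with $\lambda>0$ automatically holds almost surely. Finally, the fluctuation bound $\sqrt{n\log\log n}$ known for finite Bayesian networks fails for a mixture of infinitely many networks, where the order is $\sqrt{n\log n}$.

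**Keywords:** Bayesian scoring criterion, Bayes factor, strong consistency, Bayesian networks, reverse hypercontractivity

## 1. Introduction

The Bayesian scoring criterion ranks a model $m$, such as a network structure, by its marginal likelihood $\mathtt{score}_B(D_n|m)$. Let the data $D_n=(X_1,\dots,X_n)$ be i.i.d. with distribution $P$, and put

$$F_n=\log\frac{P(D_n)}{\mathtt{score}_B(D_n|m)},\qquad R_n=EF_n. \tag{1}$$

A log Bayes factor is the difference of two variables of the form $F_n$. Their almost sure behavior therefore determines whether the score settles on a model, and how fast. The number $R_n$ is the cumulative Kullback–Leibler risk of the Bayesian predictor (Clarke and Barron, 1990; Haussler and Opper, 1997).

Slobodianik, Zaporozhets and Madras (2009) studied binary networks of fixed size with beta priors and found two regimes. If $m$ omits $P$, then $F_n=Cn+O(\sqrt{n\log\log n})$ almost surely. If $m$ includes $P$ and has $d$ parameters, then $F_n=(d/2)\log n+O(\log\log n)$ almost surely. Their argument starts from a closed formula for the score. They suggested that a single theory should describe such rates for a very wide class of models, and they left large networks aside.

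The general results we know of supply only part of such a theory. Walker, Damien and Lenk (2004) and Chatterjee, Maitra and Bhattacharya (2020) identify the almost sure limit of $F_n/n$. This limit does not separate two models that both approximate $P$. Martingale arguments compare $F_n$ with a random sum of predictive losses (Walker, 2004), or apply only to prior-almost every $P$ (Dawid, 1992).

Finer results rest on the structure of the model. Watanabe (2009) expands $F_n$ in probability for analytic models, and Jin (2026) gives almost sure bounds for their marginal likelihoods up to logarithmic factors. Ghosal, Lember and van der Vaart (2008) treat nonparametric Bayes factors in probability under entropy conditions. Gassiat and van Handel (2013) obtain pathwise bounds for the maximized likelihood, also under entropy conditions.

We show that the almost sure behavior of $F_n$ can be read from the deterministic sequence $R_n$. The main hypothesis is a lower-tail bound on the predictive density of a single observation (Definition 1). Under this bound, $F_n$ and $R_n$ interlace up to a small change of sample size (Theorem 2). When the bound is small compared with $R_n$, a strong law follows (Theorem 3). It covers logarithmic, linear and intermediate growth, and allows hidden variables, infinitely many candidate parents and nonparametric priors. For bounded likelihood ratios and slowly growing $R_n$, we find the exact fluctuations (Theorem 4). With no hypothesis on the model beyond domination, logarithmic rates in probability hold almost surely (Corollary 7).

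The main tool is an inequality that bounds a norm of the score by norms of the scores of random subsamples. Its form is modeled on an inequality of Samorodnitsky (2020) for exponents above one on the Boolean cube. Our exponents are below one, as in reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013), which Liu, van Handel and Verdú (2020) applied to second-order problems in information theory. The block argument for Theorem 6 is adapted from Bollobás and Thomason (1987). The exceptional set in Theorem 3 is constructed as in Borel's growth lemma (Hayman, 1964).

Section 2 sets up notation and gives examples, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Background

A model consists of distributions $Q_\theta$ on an arbitrary sample space and a prior probability $\pi$. A mixture over countably many structures is again a model. We assume throughout that $P$ and the $Q_\theta$ have jointly measurable densities with respect to one $\sigma$-finite measure.

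Let $L_\theta$ be the density of $Q_\theta$ divided by that of $P$. Then $EL_\theta(X_1)\le1$, with equality when $Q_\theta\ll P$. For a finite index set $S$, put

$$Z_S=\int\prod_{i\in S}L_\theta(X_i)\,\pi(d\theta),\qquad Z_n=Z_{\{1,\dots,n\}},$$

so that $F_n=-\log Z_n$. We write $Z_n^A$ for the same integral restricted to a parameter set $A$. Independence gives

$$E[Z_T\mid X_i,\ i\in S]\le Z_S\qquad\text{for } S\subset T. \tag{2}$$

Thus $Z_n$ is a supermartingale, and $R_n$ is nonnegative and nondecreasing. We often use Ville's inequality: a nonnegative supermartingale satisfies $Pr(\sup_{n\ge t}M_n\ge x)\le EM_t/x$.

The ratio $Z_{j+1}/Z_j$ is the posterior average of $L_\theta(X_{j+1})$. It is small when the new observation is much less likely under the predictive distribution than under $P$. The following definition limits such events.

**Definition 1** *A number $\beta\ge1$ is admissible at time $t$ if there is a parameter set $A$ with $\pi(A)>0$ and $\pi(A^c)\le e^{-2R_t}$ such that, almost surely,*

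$$E\Big[\big((Z^A_j/Z^A_{j+1})^{1/\beta}-e\big)_+\,\Big|\,D_j\Big]\le\frac1t\qquad(0\le j<t). \tag{3}$$

*A surprise bound is a nondecreasing sequence $(\beta_t)$ such that $\beta_t$ is admissible at time $t$ for all large $t$.*

Here are four examples. In the first three, $A$ is the whole parameter space.

1. If $Q_\theta\ge bP$ for all $\theta$, with $b>0$, then the constant $\max(1,\log(1/b))$ is a surprise bound for every prior.

2. If $\sup_\theta EL_\theta^{-\eta}\le M$ for some $\eta>0$, we may take $\beta_t=O(\log t)$. Indeed, when $\eta\beta\ge1$, the Markov and Jensen inequalities bound the left side of (3) by $Me^{1-\eta\beta}$.

3. Consider the local score of a binary node with infinitely many discrete candidate parents, which keep their true distribution under every $Q_\theta$. Put any prior on finite parent sets, and independent uniform priors on the conditional probabilities. After $j$ observations, every predictive probability is at least $1/(j+2)$. Hence $\beta_t=\log(t+2)$ is a surprise bound.

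4. Let a binary node depend on continuous parents through the logistic transform of $f$, a Gaussian element of a separable Banach space of bounded functions. Then $L_f\ge e^{-\|f\|_\infty}/2$. If $R_t\to\infty$, Fernique's theorem lets us take $A=\{\|f\|_\infty\le C\sqrt{R_t}\}$ and $\beta_t=O(\sqrt{R_t})$.

We call the score *strongly consistent* for $m_1$ against $m_2$ if, almost surely, $m_1$ has the higher score for all large $n$.

## 3. Results

Our basic theorem compares the observed score at one sample size with the expected score at another.

**Theorem 2** *Suppose that $R_n$ is finite and tends to infinity, and let $(\beta_t)$ be a surprise bound. For $s<t$ put*

$$\Delta(s,t)=\frac{100\,\beta_t\log R_t}{1-s/t}.$$

*Almost surely there is an $n_0$ such that, whenever $n_0\le s<t$ and $\Delta(s,t)\le R_t$,*

$$F_t\ge R_s-\Delta(s,t)\qquad\text{and}\qquad F_s\le R_t+\Delta(s,t).$$

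Taking $s$ close to $t$ yields a strong law.

**Theorem 3** *Suppose that $R_n$ is finite and tends to infinity, and that there is a surprise bound with $\beta_n=O(R_n^\gamma)$ for some $0\le\gamma<1$.*

*1. For each $a>(1+\gamma)/2$ there is a deterministic set $\mathcal N$ with $\sum_{n\in\mathcal N}1/n<\infty$ such that*

$$F_n=R_n+O(R_n^a)\qquad\text{a.s., as } n\to\infty \text{ outside }\mathcal N.$$

*2. We have $F_n/R_n\to1$ almost surely along all $n$, provided that*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ R_{\lfloor(1+\delta)n\rfloor}/R_n=1. \tag{4}$$

*3. If $R_{n+1}-R_n=O(R_n/n)$, then $F_n=R_n+O\big(\sqrt{\beta_{2n}R_n\log R_n}\big)$ almost surely.*

For bounded likelihood ratios, the bounded differences inequality gives an error of order $\sqrt{n\log n}$. That is uninformative for models that learn $P$ quickly. Theorem 3 replaces the sample size in this error by $R_n$.

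When $R_n$ grows slowly, the fluctuations can be determined exactly.

**Theorem 4** *Suppose that $R_n\to\infty$ and that $Q_\theta\ge bP$ for all $\theta$, where $0<b<1$.*

*1. If $R_{2n}-R_n=o(\log R_n)$, then almost surely all limit points of $(F_n-R_n)/\log R_n$ lie in $[-1,0]$.*

*2. If in addition $Q_\theta\le P/b$ for all $\theta$, then almost surely the set of limit points equals $[-1,0]$.*

*3. If $Q_\theta\le P/b$ for all $\theta$, then, whatever the growth rate of $R_n$, every deterministic nondecreasing sequence $a_n\to\infty$ satisfies $\limsup_n|F_n-a_n|/\log a_n\ge1/2$ almost surely.*

In parametric models that include $P$ we have $\log R_n\sim\log\log n$. The iterated logarithm in that regime is therefore a single logarithm of the risk. On finite sample spaces, the bounds on the likelihood ratios can be dropped.

**Proposition 5** *Let the sample space be finite, and let $R_n$ be finite and tend to infinity. For every prior, the conclusions of Theorems 2 and 3 hold with a constant in place of $\beta_n$ and with $\gamma=0$. Part 1 of Theorem 4 holds without the assumption $Q_\theta\ge bP$. If $P$ is strictly positive, parts 2 and 3 hold without either bound on $Q_\theta$.*

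For example, take a finite discrete network with hidden variables and uniform priors, and a strictly positive $P$ in the model. Watanabe's theorem (see Lin, 2017, Theorem 1.1) gives $R_n=\lambda\log n-(\nu-1)\log\log n+O(1)$, where $\lambda>0$ is the learning coefficient and $\nu$ is its multiplicity. The limit points of $(\lambda\log n-F_n)/\log\log n$ therefore fill $[\nu-1,\nu]$.

The next theorem needs no surprise bound, and allows $R_n$ to be infinite. The price is a larger change of sample size.

**Theorem 6** *Take any model and prior, a nondecreasing sequence $a_n\to\infty$, and $\varepsilon>0$.*

*1. If $Pr(F_n\ge a_n)\ge1/2$ for all large $n$, then almost surely $F_t\ge a_s-(1+\varepsilon)\log a_s$ for all large $s$ and all $t\ge3s\log a_s$.*

*2. If $Pr(F_n\le a_n)\ge1/2$ for all large $n$, then almost surely $F_s\le a_t+4$ for all large $t$ and all $s\le t/a_t^{1+\varepsilon}$.*

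**Corollary 7** *Take any model and prior, and let $\lambda>0$ and $\alpha>0$.*

*1. If $F_n/(\log n)^\alpha\to\lambda$ in probability, then the convergence is almost sure.*

*2. If $F_n=\lambda\log n+O_p(\log\log n)$, then $F_n=\lambda\log n+O(\log\log n)$ almost surely.*

*3. If $F_n=\lambda\log n+\mu\log\log n+o_p(\log\log n)$, then almost surely all limit points of $(F_n-\lambda\log n)/\log\log n$ lie in $[\mu-1,\mu+\lambda]$. Each endpoint is attained by some model.*

Thus the second regime of Slobodianik et al. follows from its in-probability version, in every dominated model.

Now compare two models, marked by superscripts, and write

$$\Lambda_n=\log\frac{\mathtt{score}_B(D_n|m_1)}{\mathtt{score}_B(D_n|m_2)}=F_n^{(2)}-F_n^{(1)}.$$

**Corollary 8** *The score is strongly consistent for $m_1$ against $m_2$ in each of the following cases.*

*1. Both models satisfy the assumptions of Theorem 3, including (4), and $\limsup R^{(1)}_n/R^{(2)}_n<1$. In this case $\Lambda_n/E\Lambda_n\to1$ almost surely.*

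*2. Both models satisfy the assumptions of Theorem 4, part 1, and $\liminf E\Lambda_n/\log R^{(2)}_n>1$.*

*3. $F_n^{(i)}=\lambda_i\log n+O_p(\log\log n)$ with $0<\lambda_1<\lambda_2$. In this case $\Lambda_n=(\lambda_2-\lambda_1)\log n+O(\log\log n)$ almost surely.*

Under the other assumptions of case 1, the condition on $R_n^{(1)}/R_n^{(2)}$ is equivalent to $Pr(\Lambda_n\ge cR^{(2)}_n)\to1$ for some $c>0$. At this rate, consistency and strong consistency coincide.

For a finite network that omits $P$, the bound $\sqrt{n\log\log n}$ of Slobodianik et al. is smaller than the bound $\sqrt{n\log n}$ given by Theorem 3. Our last result shows that the smaller bound cannot hold in general.

**Theorem 9** *There are a distribution $P$ of countably many binary variables and a prior on one-arc networks with the following properties. For some $b>0$, every network satisfies $bP\le Q_\theta\le P/b$ and $\mathrm{KL}(P\|Q_\theta)\ge1$. Almost surely $F_n=R_n+O(\sqrt{n\log n})$. However, for every deterministic sequence $(a_n)$,*

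$$\limsup_{n\to\infty}\frac{|F_n-a_n|}{\sqrt{n\log n}}\ge\frac13\qquad\text{a.s.}$$

## 4. Conclusion

Under a lower-tail condition on single observations, the almost sure growth of the Bayesian score is governed by its cumulative predictive risk. The geometry of the model enters through that risk, and no separate control of its complexity is needed. Of the two regimes found for finite binary networks, the logarithmic one extends to all dominated models. The linear one extends to all models with likelihood ratios bounded below and linearly growing risk, after centering at $R_n$ and replacing $\log\log n$ by $\log n$. Theorem 9 shows that this replacement is necessary.

Our theorems do not compute $R_n$, and they use the i.i.d. assumption in an essential way. We do not know whether the exceptional set in Theorem 3 can be removed for bounded likelihood ratios without a condition such as (4).

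## Appendix A.

Lemma 10 is an inequality for one observation, and Lemma 11 extends it to a sample. Lemmas 12 and 13 turn it into maximal inequalities. The proofs of the results in Section 3 follow.

For a positive random variable $h$, write $\|h\|_p=(Eh^p)^{1/p}$ and $\|h\|_0=\exp E\log h$. Fix $0<b<1$, $\eta>0$ and $\kappa\ge0$, and put

$$\Gamma(x)=\eta^{-1}(x^{-\eta}-b^{-\eta})_+ .$$

We use pairs of exponents $(q,p)$ of two kinds: either $q=0<p<1$, or $-\eta\le q<0=p$. For such a pair, set

$$\rho=\frac{1-p}{1-q}\,b^{\,p-q}\in(0,1).$$

**Lemma 10** *If $h>0$, $Eh\le1$ and $E\Gamma(h)\le\kappa$, then $\log\|h\|_p\le\rho\log\|h\|_q+\kappa$.*

**Proof** Let $\ell_p(x)=(x^p-1)/p$, with $\ell_0=\log$, and let $\psi_p(x)=x-1-\ell_p(x)$. Then $\psi_p(1)=\psi_p'(1)=0$ and $\psi_p''(x)=(1-p)x^{p-2}$.

Put $\phi=\rho\psi_q-\psi_p$. By the choice of $\rho$, we have $\phi''\le0$ on $[b,\infty)$, and hence $\phi\le0$ there. For $x<b$,

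$$-\phi'(x)=\rho(x^{q-1}-1)-(x^{p-1}-1)\le x^{-\eta-1}.$$

Integrating from $x$ to $b$ shows that $\phi\le\Gamma$ everywhere. Consequently

$$\ell_p(x)-\rho\,\ell_q(x)=(1-\rho)(x-1)+\phi(x)\le(1-\rho)(x-1)+\Gamma(x).$$

Taking expectations gives $E\ell_p(h)\le\rho E\ell_q(h)+\kappa$. Finally, $\log y\le y-1$ implies $\log\|h\|_p\le E\ell_p(h)$ for $p\ge0$, and $E\ell_q(h)\le\log\|h\|_q$ for $q\le0$. ∎

In the next two lemmas, the prior may be any nonzero measure of mass at most one. We assume that

$$E[\Gamma(Z_{j+1}/Z_j)\mid D_j]\le\kappa\quad\text{a.s.}\qquad(0\le j<t). \tag{5}$$

Put $B=\eta^{-1}\log(b^{-\eta}+\eta\kappa)$. Then (5) implies

$$E[(Z_{j+1}/Z_j)^{-\eta}\mid D_j]\le e^{\eta B}. \tag{6}$$

In particular $EZ_j^{-\eta}<\infty$ for $j\le t$, so the norms below are finite and positive.

**Lemma 11** *Under (5),*

$$\log\|Z_t\|_p\le\sum_{k=0}^t\binom tk\rho^k(1-\rho)^{t-k}\log\|Z_k\|_q+t\kappa.$$

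**Proof** For $0\le i\le t$ and $S\subset\{1,\dots,i\}$, let $W_{i,S}$ be the $q$-norm of $Z_{S\cup\{i+1,\dots,t\}}$ over the variables indexed by $S$. It is a function of $X_{i+1},\dots,X_t$. Define

$$\Phi_i=\sum_{S\subset\{1,\dots,i\}}\rho^{|S|}(1-\rho)^{i-|S|}\log\|W_{i,S}\|_p.$$

Then $\Phi_0$ is the left side of the claim, and $\Phi_t$ is the sum on the right. It suffices to prove $\Phi_{i-1}\le\Phi_i+\kappa$.

Fix $S\subset\{1,\dots,i-1\}$ and the values of $X_{i+1},\dots,X_t$. Put

$$T=S\cup\{i+1,\dots,t\},\qquad H=Z_{T\cup\{i\}}/Z_T,\qquad h=W_{i-1,S}/W_{i,S},$$

and regard $h$ as a function of $X_i$. Let $\nu$ be the probability measure on the variables indexed by $S$ whose density with respect to their law is proportional to $Z_T^q$. This measure does not depend on $X_i$, and $h$ is the power mean of order $q$ of $H$ under $\nu$.

Since $-\eta\le q\le0$, monotonicity of power means gives

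$$h\le\int H\,d\nu,\qquad h^{-\eta}\le\int H^{-\eta}\,d\nu.$$

The second inequality implies $\Gamma(h)\le\int\Gamma(H)\,d\nu$. Integrate over $X_i$ and use (2), (5) and exchangeability. This gives $Eh\le1$ and $E\Gamma(h)\le\kappa$ for almost all values of the fixed variables.

The $q$-norm of $W_{i-1,S}$ over $X_i$ is $W_{i,S\cup\{i\}}$. By Lemma 10, its $p$-norm over $X_i$ is therefore at most $e^\kappa W_{i,S\cup\{i\}}^{\rho}W_{i,S}^{1-\rho}$. Now take the $p$-norm over the remaining variables. Hölder's inequality, which is an identity when $p=0$, yields

$$\log\|W_{i-1,S}\|_p\le\rho\log\|W_{i,S\cup\{i\}}\|_p+(1-\rho)\log\|W_{i,S}\|_p+\kappa.$$

Averaging over $S$ completes the proof. ∎

**Lemma 12** *Assume (5). Let $s\le\rho^2t$, $u\ge0$ and $c=t\kappa+B/4$. For pairs of the first and second kind, respectively,*

$$Pr\Big(\inf_{n\ge t}F_n\le R_s-c-u/p\Big)\le e^{-u},\qquad Pr\Big(\max_{n\le s}F_n\ge R_t+c+u/|q|\Big)\le e^{-u}.$$

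**Proof** Put $G_k=-\log\|Z_k\|_q$. By (2), (6) and Jensen's inequality, $0\le G_{k+1}-G_k\le B$ for $k<t$.

Let $K$ be binomial with parameters $t$ and $\rho$, and put $g=\rho t-s$. Then $g\ge\rho(1-\rho)t=\operatorname{Var}K$. Since $(x-g)_+\le x^2/(4g)$, we obtain $E(s-K)_+\le1/4$. Hence $EG_K\ge G_s-B/4$, and Lemma 11 gives

$$\log\|Z_t\|_p\le-G_s+c.$$

If $q=0$, this says $EZ_t^p\le e^{-p(R_s-c)}$. The first bound follows from Ville's inequality for the supermartingale $Z_n^p$.

If $p=0$, it says $EZ_s^q\le e^{|q|(R_t+c)}$. The second bound follows from Doob's inequality for the submartingale $Z_n^q$. ∎

**Lemma 13** *Let $R_t<\infty$, let $\beta$ be admissible at time $t$, and let $s<t$ and $u\ge0$. Put $\delta=1-s/t$ and $x=4\beta(1+u)/\delta$. Then*

$$Pr\Big(\inf_{n\ge t}F_n\le R_s-x\Big)\le2e^{-u},$$

*and, if $x\le R_t$,*

$$Pr\Big(\max_{n\le s}F_n\ge R_t+x\Big)\le e^{-u}.$$

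**Proof** Take $\eta=1/\beta$, $b=e^{-\beta}$ and $\kappa=\beta/t$. Then (3) is condition (5) for $Z^A$. Also $B\le2\beta$, so $c\le2\beta$.

Let the nonzero exponent have absolute value $\delta/(4\beta)$. For either kind of pair, $\rho\ge1-\delta/2$, so $s\le\rho^2t$. Put $v=2\beta+4\beta u/\delta$, and note that $v\ge u$ and $v+\log4\le x$.

Since $Z^A\le Z$, we have $-E\log Z_s^A\ge R_s$. Lemma 12 and Ville's inequality give, respectively,

$$Pr\Big(\sup_{n\ge t}Z_n^A\ge e^{v-R_s}\Big)\le e^{-u},\qquad Pr\Big(\sup_nZ_n^{A^c}\ge e^{v-R_s}\Big)\le e^{R_s-2R_t-v}\le e^{-u}.$$

The first claim follows from $Z=Z^A+Z^{A^c}$.

For the second claim, put $\omega=\pi(A^c)$ and $\tilde Z_n=Z^A_n+\omega$. This corresponds to the prior obtained by moving the mass of $A^c$ to $P$. The ratio $\tilde Z_{j+1}/\tilde Z_j$ is a convex combination of $Z^A_{j+1}/Z^A_j$ and $1$, with weights determined by $D_j$. Since $\Gamma$ is convex and $\Gamma(1)=0$, condition (5) holds for $\tilde Z$. Moreover,

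$$-E\log\tilde Z_t-R_t=E\log(Z_t/\tilde Z_t)\le E\log\big(1+Z_t^{A^c}/\omega\big)\le\log2,$$

where the left side is zero if $\omega=0$.

By Lemma 12, with probability at least $1-e^{-u}$ we have $\tilde Z_n>e^{-R_t-v}/2$ for all $n\le s$. The assumption $x\le R_t$ gives $\omega\le e^{-2R_t}\le e^{-R_t-v}/4$. Thus, on the same event, $Z_n\ge Z_n^A>e^{-R_t-v}/4\ge e^{-R_t-x}$. ∎

**Proof of Theorem 2** Consider the pairs $s<t$ with $\Delta(s,t)\le R_t$ and with $s$ so large that $R_s\ge e$ and $\beta_t$ is admissible. With $\delta=1-s/t$, assign to such a pair the type

$$(j,k,w,d)=\big(\lfloor R_s\rfloor,\ \lceil R_t\rceil,\ \lceil\beta_t\rceil,\ \lceil1/\delta\rceil\big).$$

All entries lie between $1$ and $k$, so at most $k^3$ types have a given $k$. Each type contains finitely many pairs, because $R_t\to\infty$.

For each type choose a pair $(s',t')$ with the smallest $t$, and a pair $(s'',t'')$ with the largest $s$. Take $u=5\log k$. Apply the first bound of Lemma 13 to $(s',t')$ and the second to $(s'',t'')$. The requirement $x\le R_{t''}$ holds for large $k$, since then $x\le\Delta(s'',t'')$.

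The failure probabilities for a given $k$ sum to at most $3k^{-2}$. By the Borel–Cantelli lemma, almost surely no failure occurs for large $k$.

Any pair $(s,t)$ of the same type has $t\ge t'$, $s\le s''$, $R_{s'}\ge R_s-1$ and $R_{t''}\le R_t+1$. It therefore satisfies both inequalities of the theorem with an error of at most

$$4wd(1+5\log k)+1\le(17+80\log k)\,\beta_t/\delta.$$

For large $k$, this is at most $\Delta(s,t)$. ∎

**Proof of Theorem 3** Applying (6) to $Z^A$, with the parameters of Lemma 13, gives for large $n$

$$R_n\le-\log\pi(A)+2\beta_nn\le3\beta_nn. \tag{7}$$

*Part 1.* We may assume $a<1$. Choose $c$ with $1-a<c<a-\gamma$, and put

$$y_k=k^{1/(1-a)},\qquad\delta_k=y_k^{-c},\qquad n_k=\min\{n:R_n\ge y_k\}.$$

Then $y_{k+1}-y_k=O(y_k^a)$ and $\sum\delta_k<\infty$. By (7), $y_k^{1-\gamma}=O(n_k)$. Since $(1-\gamma)/(1-a)>1$, we also have $\sum1/n_k<\infty$.

Call $n$ good if, for some $k\ge2$,

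$$n_k/(1-\delta_k)\le n\le(1-\delta_k)(n_{k+1}-1).$$

Let $\mathcal N$ consist of the other positive integers. The reciprocals of its elements in $[n_k,n_{k+1})$ sum to $O(\delta_k+1/n_k)$. Hence $\sum_{n\in\mathcal N}1/n<\infty$.

For a good $n$, apply Theorem 2 to the pairs $(n_k,n)$ and $(n,n_{k+1}-1)$. Both satisfy $1-s/t\ge\delta_k$ and $y_k\le R_s\le R_t<y_{k+1}$. Thus $\Delta=O(y_k^{\gamma+c}\log y_k)=o(y_k^a)$. It follows that $F_n$ and $R_n$ are both $y_k+O(y_k^a)$.

*Part 2.* Condition (4) implies $R_{2n}=O(R_n)$. Fix $0<\delta<1$ and apply Theorem 2 to $(\lceil n/(1+\delta)\rceil,n)$ and $(n,\lfloor(1+\delta)n\rfloor)$. In both cases $\Delta=o(R_n)$. Now let $\delta\downarrow0$ along a sequence and use (4).

*Part 3.* Again $R_{2n}=O(R_n)$. Put $\delta_n=(\beta_{2n}\log R_n/R_n)^{1/2}$ and $h=\lceil n\delta_n\rceil$. Then $\delta_n\to0$, and $n\delta_n\to\infty$ by (7). For the pairs $(n-h,n)$ and $(n,n+h)$ we have $\Delta=O(\delta_nR_n)$. Also $R_{n+h}-R_{n-h}=O(\delta_nR_n)$. Theorem 2 gives the claim. ∎

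The lower bounds in Theorem 4 come from a martingale argument showing that $F_n$ must occasionally fall back.

**Lemma 14** *Suppose that $bP\le Q_\theta\le P/b$ for all $\theta$ and that $F_n\to\infty$ almost surely. There is a constant $C$ such that, almost surely, there are arbitrarily large $j<n$ with*

$$F_n\le F_j-\log F_j+C.$$

**Proof** Here $Z_n$ is a martingale and $|F_{n+1}-F_n|\le B=\log(1/b)$. Put $\sigma_0=0$. Let $\sigma_i$ be the first $n>\sigma_{i-1}$ at which $F_n-F_{\sigma_{i-1}}$ leaves the interval $(-\log(i+1),1)$. These times are finite.

Between $\sigma_{i-1}$ and $\sigma_i$, the martingale $Z_n/Z_{\sigma_{i-1}}$ is at most $(i+1)/b$. Let $p_i$ be the conditional probability, given the data up to $\sigma_{i-1}$, of exiting at the lower end. Optional stopping gives $1\le e^{-1}+p_i(i+1)/b$. Hence $\sum p_i=\infty$, and by the conditional Borel–Cantelli lemma there are infinitely many lower exits.

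Since $F_{\sigma_{i-1}}\le(1+B)(i+1)$, each late lower exit gives the claim with $j=\sigma_{i-1}$, $n=\sigma_i$ and $C=\log(1+B)$. ∎

**Proof of Theorem 4** Condition (5) holds for all $t$ and $\eta$, with $\kappa=0$ and $B=\log(1/b)$.

*Part 1.* Fix $0<p<1$ and an integer $J\ge\rho^{-2}$. Let $s_k=\min\{s:R_s\ge k\}$. Apply the first bound of Lemma 12 with $s=s_k$, $t=Js_k$ and $u=p^{-1}\log k$. The probabilities $k^{-1/p}$ are summable. For large $n$, take $k=\lfloor R_{\lfloor n/J\rfloor}\rfloor$ to obtain, almost surely,

$$F_n\ge R_{\lfloor n/J\rfloor}-p^{-2}\log R_{\lfloor n/J\rfloor}-1-B. \tag{8}$$

In particular $F_n\to\infty$, whatever the growth rate of $R_n$.

Next fix $q=-\eta<0$ and an integer $J\ge\rho^{-2}$ for the pair $(q,0)$. Let $t_k=\max\{t:R_t\le k\}$. Apply the second bound with $t=t_k$, $s=\lfloor t_k/J\rfloor$ and $u=2\log k$. Taking $k=\lceil R_{Jn}\rceil$ gives, almost surely for large $n$,

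$$F_n\le R_{Jn}+2\eta^{-1}\log(R_{Jn}+1)+1+B. \tag{9}$$

The growth assumption implies $R_{Jn}-R_{\lfloor n/J\rfloor}=o(\log R_n)$ for each fixed $J$. Let $p\uparrow1$ in (8) and $\eta\to\infty$ in (9).

*Part 2.* Fix $\varepsilon>0$, and take large $j<n$ as in Lemma 14. By part 1, $F_j\le R_n+\varepsilon\log R_n$. Since $x-\log x$ is increasing for $x\ge1$,

$$F_n\le R_n-(1-\varepsilon)\log R_n+C.$$

Similarly, part 1 gives $F_n\ge R_n-(1+\varepsilon)\log R_n\ge R_j-(1+\varepsilon)\log R_j$. Therefore

$$F_j\ge R_j-(1+\varepsilon)\log R_j+\log F_j-C=R_j-(\varepsilon+o(1))\log R_j.$$

So $-1$ and $0$ are both limit points. Both $F_n$ and $R_n$ have bounded increments, so the increments of $(F_n-R_n)/\log R_n$ tend to zero. Every intermediate value is therefore a limit point as well.

*Part 3.* Suppose that $|F_n-a_n|\le c\log a_n$ for all large $n$, where $c<1/2$. Then for all large $j<n$,

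$$F_n\ge a_j-c\log a_j\ge F_j-(2c+o(1))\log F_j.$$

By Lemma 14, this event has probability zero. ∎

**Proof of Proposition 5** Let $\mu$ be the smallest positive probability under $P$. Then $L_\theta\le1/\mu$. Since $R_n<\infty$, a sample containing every point of the support has positive score. Hence, for some $0<b_0<1$, the set $\{\theta:Q_\theta\ge b_0P\}$ has prior mass $w>0$.

Choose $b<b_0$ with $b^{\mu/2}/\mu\le b_0/2$, and let $A=\{\theta:Q_\theta\ge bP\}$. Then $Z_n^A\ge wb_0^n$.

Except with exponentially small probability, each point of the support occurs at least $\mu n/2$ times. On that event $Z_n^{A^c}\le(b_0/2)^n$, so

$$0\le\log(Z_n/Z^A_n)\le2^{-n}/w.$$

This logarithm is always $O(n)$. It therefore tends to zero almost surely, and its mean is exponentially small.

Replacing $\pi$ by $\pi(\cdot\mid A)$ thus shifts $F_n$ and $R_n$ by the same constant, up to these negligible errors. The new prior satisfies $Q_\theta\ge bP$. If $P$ is strictly positive, it also satisfies $Q_\theta\le P/\mu$. Apply Theorems 2–4 to it, doubling its constant surprise bound to absorb the errors. ∎

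**Proof of Theorem 6** *Part 1.* For large $k$, let $s=\min\{n:a_n\ge k\}$ and $K=\lceil2\log k\rceil$. Split $\{1,\dots,Ks\}$ into blocks $S_1,\dots,S_K$ of size $s$. Let $U$ be the event that $Z_{S_i}\le e^{-k}$ for some $i$.

The blocks are independent, so $Pr(U^c)\le2^{-K}$. By (2), $E[Z_{Ks}1_U]\le Ke^{-k}$. Ville's inequality for $(Z_n1_U)_{n\ge Ks}$ now gives

$$Pr\Big(\inf_{n\ge Ks}F_n\le k-u\Big)\le2^{-K}+Ke^{-u}.$$

For $u=(1+\varepsilon/2)\log k$, this is summable in $k$. Given a large sample size $s$ in the statement, use the level $k=\lfloor a_s\rfloor$.

*Part 2.* For large $k$, let $t=\max\{n:a_n\le k\}$, $K=\lceil k^{1+\varepsilon/2}\rceil$ and $s=\lfloor t/K\rfloor$. We claim that

$$\vartheta:=Pr\Big(\max_{n\le s}F_n\ge k+3\Big)\le2/K.$$

Otherwise $J=\lceil2/\vartheta\rceil\le K$, so $\{1,\dots,t\}$ contains $J$ disjoint blocks of size $s$. Let $U_i$ be the event that some initial segment $S$ of block $i$ has $Z_S\le e^{-k-3}$. These events are independent, each with probability $\vartheta$.

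Decompose $U_i$ according to the first such segment and use (2). This gives $E[Z_t1_{U_i}]\le\vartheta e^{-k-3}$. By Markov's inequality,

$$\tfrac12\le Pr(Z_t\ge e^{-k})\le(1-\vartheta)^J+J\vartheta e^{-3}\le e^{-2}+3e^{-3}<\tfrac12,$$

a contradiction.

The bounds $2/K$ are summable in $k$. Given a large sample size $t$ in the statement, use the level $k=\lceil a_t\rceil$. ∎

**Proof of Corollary 7** For part 1, apply Theorem 6 with $a_n=(\lambda\mp\varepsilon)(\log n)^\alpha$, where $0<\varepsilon<\min(1,\lambda)$. Use the pairs $(\lfloor n/\log n\rfloor,n)$ and $(n,\lceil n(\log n)^{3\alpha}\rceil)$, and let $\varepsilon\downarrow0$.

For part 3, take $a_n=\lambda\log n+(\mu\mp\varepsilon)\log\log n$, which is eventually nondecreasing. Use the pairs

$$\big(\lfloor n/(4\log\log n)\rfloor,\ n\big)\qquad\text{and}\qquad\big(n,\ \lceil n(\log n)^{1+2\varepsilon}\rceil\big).$$

The first gives the lower limit $\mu-1-2\varepsilon$. The second gives the upper limit $\mu+\varepsilon+\lambda(1+2\varepsilon)$. Part 2 follows in the same way, with a large negative and a large positive constant in place of $\mu\mp\varepsilon$.

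For a fair coin with the uniform prior, $F_n=\frac12\log n+O_p(1)$ and $R_n=\frac12\log n+O(1)$. Theorem 4 and Proposition 5 show that the lower endpoint is attained.

For the upper endpoint, let $P$ be uniform on $[0,1]$ and $Q_\theta$ uniform on $[\theta,1]$. Let $\pi((0,x])=(2x)^\lambda$ for $x\le1/2$. If $Y_n=\min_{i\le n}X_i\le1/2$, then

$$(2Y_n)^\lambda\le Z_n\le(2Y_n)^\lambda(1-Y_n)^{-n}.$$

Since $nY_n$ has an exponential limit law, $F_n=\lambda\log n+O_p(1)$. By the second Borel–Cantelli lemma, $X_n\le1/(n\log n)$ infinitely often. At those times, $F_n\ge\lambda\log n+\lambda\log\log n-O(1)$. ∎

**Proof of Corollary 8** Apply Theorem 3, Theorem 4 or Corollary 7, respectively, to each model and subtract. In case 2 we have $R_n^{(1)}\le R_n^{(2)}$ for large $n$, which gives $\Lambda_n\ge E\Lambda_n-(1+o(1))\log R_n^{(2)}$ almost surely. ∎

**Proof of Theorem 9** Under $P$, let $\xi_0,\xi_1,\dots$ be independent fair signs. For $k\ge1$, define $\tau_k\in[1,3]$ by $\log\cosh\tau_k=1+1/k$. Let $Q_k$ be the network with the single arc $\xi_k\to\xi_0$ and likelihood ratio

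$$L_k=\exp(\tau_k\xi_0\xi_k)/\cosh\tau_k.$$

These ratios are uniformly bounded above and below, and $\mathrm{KL}(P\|Q_k)=1+1/k$. Let $\pi(k)$ be proportional to $e^{-k^7}$.

We have $\sup_kEL_k^{1/2}<1$ and $\sum_k\pi(k)^{1/2}<\infty$. Hence $EZ_n^{1/2}$ decays exponentially, and $R_n\ge-2\log EZ_n^{1/2}$ grows at least linearly. Its increments are bounded. Part 3 of Theorem 3 therefore gives $F_n=R_n+O(\sqrt{n\log n})$ almost surely.

Let $S_{j,n}$ be the sum of $\xi_0\xi_j$ over the first $n$ observations. For different $j$, these are independent simple random walks. At time $n_k=7k^8$,

$$Z_{n_k}=\text{const}\cdot e^{-n_k}\sum_{j\ge1}\exp\big(-g(j)+\tau_jS_{j,n_k}\big),\qquad g(j)=j^7+7k^8/j.$$

Since $g'(k)=0$ and $g''\ge14k^5$ on $(0,\infty)$, we have $g(j)-g(k)\ge7k^5(j-k)^2$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

$$|S_{j,n_k}|\le k^{9/2}(1+|j-k|)\qquad\text{for all large }k\text{ and all }j.$$

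For large $k$, the $j$th term of the sum is then at most $e^{-k^5|j-k|}$ times the $k$th. Thus there are deterministic numbers $c_k$ such that

$$F_{n_k}=c_k-\tau_kS_{k,n_k}+o(1)\qquad\text{a.s.}$$

Given $(a_n)$, choose signs $\epsilon_k$ with $\epsilon_k(c_k-a_{n_k})\ge0$. The events $\{-\epsilon_kS_{k,n_k}\ge\sqrt{n_k\log k}\}$ are independent. By the de Moivre–Laplace estimate for moderate deviations, their probabilities are $k^{-1/2+o(1)}$, so infinitely many of them occur.

At those times $|F_{n_k}-a_{n_k}|\ge\sqrt{n_k\log k}-o(1)$. Since $\log k\sim\frac18\log n_k$, the upper limit in the theorem is at least $8^{-1/2}>1/3$. ∎

## References

Béla Bollobás and Andrew Thomason. Threshold functions. *Combinatorica*, 7:35–38, 1987.

Christer Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

Debashis Chatterjee, Trisha Maitra, and Sourabh Bhattacharya. A short note on almost sure convergence of Bayes factors in the general set-up. *The American Statistician*, 74:17–20, 2020.

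Bertrand S. Clarke and Andrew R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36:453–471, 1990.

A. Philip Dawid. Prequential analysis, stochastic complexity and Bayesian inference. In *Bayesian Statistics 4*, pages 109–125. Oxford University Press, 1992.

Elisabeth Gassiat and Ramon van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128, 2013.

Subhashis Ghosal, Jüri Lember, and Aad van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2:63–89, 2008.

David Haussler and Manfred Opper. Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics*, 25:2451–2492, 1997.

Walter K. Hayman. *Meromorphic Functions*. Clarendon Press, Oxford, 1964.

David J. Jin. Singular equilibrium and selection of narratives. arXiv:2610.11615, 2026.

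Shaowei Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8:22–55, 2017.

Jingbo Liu, Ramon van Handel, and Sergio Verdú. Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2:103–163, 2020.

Elchanan Mossel, Krzysztof Oleszkiewicz, and Arnab Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

Alex Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. *IEEE Transactions on Information Theory*, 66:742–748, 2020.

Nikolai Slobodianik, Dmitry Zaporozhets, and Neal Madras. Strong limit theorems for the Bayesian scoring criterion in Bayesian networks. *Journal of Machine Learning Research*, 10:1511–1526, 2009.

Stephen Walker. New approaches to Bayesian consistency. *The Annals of Statistics*, 32:2028–2043, 2004.

Stephen Walker, Paul Damien, and Peter Lenk. On priors with a Kullback–Leibler property. *Journal of the American Statistical Association*, 99:404–408, 2004.

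Sumio Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
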